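# The communication cost of tracking time-varying generalized Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly monotone aggregative games with full row rank equality constraints, whose costs, constraints and communication network change arbitrarily. Only the equilibrium moves slowly, by an unknown amount $\delta\in[\delta_-,\delta_+]$ per time slot. We determine how much communication is needed for a tracking error of order $\gamma(\delta)$, for every concave gain $\gamma$ above the delay of the network. With $N$ agents, $K$ rounds per slot and $\log(\delta_+/\delta_-)\le N^{1/4}$, the optimal number of real numbers per message is, up to constants,
$$1+\frac1K\int_{\delta_-}^{\delta_+}\frac{d\delta}{\gamma(\delta)}.$$
The upper bound comes from a new fully-distributed method based on modular arithmetic. The lower bound holds for every deterministic gossip algorithm in which the agents run the same program, even with unlimited memory and infinite precision.

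## I. Introduction

Generalized Nash equilibrium (GNE) problems describe self-interested agents that share a resource. In real-time applications their data change while the equilibrium is being computed, and they can change much faster than the equilibrium does. In an energy market, individual loads jump while the total demand and the price move slowly.

Under partial-decision information there is no coordinator, and the agents usually reconstruct global quantities by dynamic average consensus [2], [3]. Online equilibrium problems are studied in [4]–[6]. The closest work is by Bianchi, Benenati and Grammatico [1], who show that full row rank equality constraints make the Karush–Kuhn–Tucker (KKT) operator strongly monotone in a weighted norm. With a coordinator and a constant constraint matrix, they deduce a tracking error proportional to the drift $\delta$ of the solution, however the remaining data vary [1, Th. 3].

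A fully-distributed counterpart is stated in [1, Th. 4], but it needs each agent's own data to vary slowly (Remark 1). The standard estimates for dynamic average consensus also depend on the variation of the individual signals [7]. This leaves a basic question: can a network track an equilibrium knowing only that the equilibrium is slow, and at what cost?

The available lower bounds do not answer it. They rest on graph distances and ignore message size [8], [9], or assume smooth memoryless updates [10], or assume finitely many bits per message [11].

*Contribution:* We answer the question up to constant factors.

1. We show how to warm-start the primal-dual method of [1] after an arbitrarily large change of the local data. This takes $O(\log N)$ rounds, regardless of the accuracy already reached (Section III).
2. We design a tracking algorithm for any prescribed concave gain $\gamma$, with message size governed by $\int d\delta/\gamma(\delta)$. It works with one round per slot and arbitrarily varying constraint matrices, a case left aside in [1, Rem. 2] (Section IV).
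3. We prove a matching integral constraint on the error of every gossip algorithm. It holds even if the graph is always complete and only its weights switch (Section V).

In particular, with messages of bounded size and unknown $\delta$, an error of order $\delta\log^2(N/\delta)$ is attainable, whereas $\delta\log(N/\delta)$ is not (Section VI).

Several ingredients have precedents. Recovering a small sum from residues goes back to distributed source coding [12], [13], and modular messages are used for compression in [14]. Our scales resemble zooming quantizers [15]. They are combined in the spirit of Lepskii [16] and scheduled as in [17]. Linear equations on the sizes of classes of indistinguishable agents are a standard tool for anonymous networks [18].

*Notation:* $\mathbf 1$ is the all-ones vector, $e_a$ a coordinate vector, and $\Pi=\frac1N\mathbf 1\mathbf 1^\top$. The operator $\mathrm{col}$ stacks vectors. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\|x\|_P^2=x^\top Px$. Floors act entrywise. Logarithms are natural, and $H$ is Shannon entropy.

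## II. Mathematical setup

There are $N\ge2$ agents. In slot $t=0,1,\dots$, agent $i$ chooses $x_i\in\mathbb R^{n_i}$ and faces the problem
$$\min_{x_i}\ J_i^t(x_i,\sigma^t(x))\quad\text{s.t.}\quad \sum_j(A_j^tx_j-b_j^t)=0,\tag{1}$$
where $\sigma^t(x)=\frac1N\sum_j\phi_j^t(x_j)\in\mathbb R^q$ and $b_j^t\in\mathbb R^m$. Its local data are $(J_i^t,\phi_i^t,A_i^t,b_i^t)$. The functions are continuously differentiable. We write $F_i^t(x_i,\sigma^t(x))$ for the total gradient of the cost with respect to $x_i$, and $F^t(x)$ for the stack of these gradients.

Fix constants $0<\mu\le1\le\ell$, $\theta\in(0,1)$, $R>0$, and a bound $\bar n$ on $n_i,m,q$.

**Assumption 1 (Regularity).** For all $t$ and $i$, the map $F^t$ is $\mu$-strongly monotone, $F_i^t$ is $\ell$-Lipschitz in each argument, and $\phi_i^t$ is $\ell$-Lipschitz. Moreover, $\|A_i^t\|\le\ell$ and $\frac1N\sum_jA_j^t(A_j^t)^\top\succeq\mu I$. □

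Each game then has a unique variational GNE $x_t^\star$ and a unique multiplier $\lambda_t^\star$ [1, Sec. II]. With $A^t=[A_1^t,\dots,A_N^t]$, they solve
$$F^t(x)+(A^t)^\top\lambda=0,\qquad A^tx=\sum_ib_i^t .$$
Let $\omega_t^\star$ stack the triples $(x_{i,t}^\star,\lambda_t^\star,\sigma^t(x_t^\star))$ over all agents.

**Assumption 2 (Drift).** $\|\omega_0^\star\|_\infty\le R$, and $\|\omega_{t+1}^\star-\omega_t^\star\|_\infty\le\delta$ for all $t$. □

The drift bound follows from [1, Assumptions 6 and 7], with a suitable $\delta$. Nothing is assumed about the variation of the local data.

**Assumption 3 (Communication).** Each slot contains $K\ge1$ rounds. Each round has its own nonnegative, doubly stochastic matrix $W=[w_{ij}]$, with positive diagonal and $\|W-\Pi\|\le\theta$. □

### A. Gossip algorithms

**Definition 1.** In a *gossip algorithm with $p\ge1$ channels*, each agent reads its local data at the start of every slot. In each round, agent $i$ emits $h_i\in\mathbb R^p$ and observes only $\sum_jw_{ij}h_j$. At the end of slot $t$ it outputs $x_i^t$. Messages and outputs are arbitrary deterministic functions of everything that the agent has read and observed. These functions are the same for all agents, and may depend on $N$ and on any other fixed parameter. □

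This is the way in which [1, Algs. 2 and 3] use the network, with $p=2m+q$. We measure performance by
$$\mathcal E(\delta)=\limsup_{t\to\infty}\ \sup\ \|x^t-x_t^\star\|_\infty ,$$
where the supremum is over all sequences of games and networks satisfying Assumptions 1–3. The function $\mathcal E$ is nondecreasing. Any input-to-state stability estimate with gain $\gamma$ and a uniformly vanishing transient implies $\mathcal E\le\gamma$.

Our negative results only use the scalar *dispatch game*
$$J_i^t=\tfrac12x_i^2,\qquad\phi_i^t=0,\qquad A_i^t=1,\tag{2}$$
for which $x_{i,t}^\star=-\lambda_t^\star=\frac1N\sum_jb_j^t$.

**Remark 1.** The proof of [1, Th. 4] bounds $\sum_i\|b_i^t-b_i^{t-1}\|$ by $N\|\sum_i(b_i^t-b_i^{t-1})\|$, which fails when the changes cancel. The conclusion can then fail too.

Take (2) with $N=2$, $b_1^t=-b_2^t=(-1)^t$ and $W=\theta I+(1-\theta)\Pi$, so that $\omega_t^\star\equiv0$. In [1, Alg. 3], the differences between the two agents' decisions, residual estimates and multipliers evolve by a linear map. This map tends to $\mathrm{diag}(1,\theta,\theta)$ as the step size vanishes, so it is invertible for small steps. Every re-initialization shifts the residual difference by $\pm4$. Hence the differences cannot converge to zero, although $\delta=0$. □

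## III. Linear convergence from a warm start

In this section the game is fixed, and we omit $t$. Here and in Section IV, $c$ and $C$ denote positive constants that depend only on $\mu,\ell,\theta,\bar n$.

Suppose that the agents know the solution to accuracy $\Delta$. The average of the residuals $A_ix_i-b_i$ is then of order $\Delta$, but each residual can be arbitrarily large. Initializing the trackers with these residuals would destroy the accuracy. Algorithm 1 replaces them with small vectors that have exactly the same average.

---

**Algorithm 1** $\mathrm{Refine}(\omega^0,\Delta)$, at agent $i$

*Input:* a guess $\omega_i^0=(x_i^0,\lambda_i^0,\sigma_i^0)$ and a tolerance $\Delta>0$. Set $\Lambda=4N(1+\ell\sqrt{\bar n})\Delta$.

1. Compute $u_i=\mathrm{col}(\phi_i(x_i^0)-\sigma_i^0,\ A_ix_i^0-b_i)$ and $v_i=u_i-\Lambda\lfloor u_i/\Lambda\rfloor$.
2. Run $T_1$ averaging rounds starting from $v_i$. Round the result to a nearest point $\kappa_i$ of $\frac\Lambda N\mathbb Z^{q+m}$.
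3. Set $x_i=x_i^0$, $\lambda_i=\lambda_i^0$ and $\mathrm{col}(\sigma_i,r_i)=\mathrm{col}(\sigma_i^0,0)+v_i-\kappa_i$.
4. For $T_2$ rounds, update
$$\begin{aligned}
x_i^+&=x_i-\alpha\big(F_i(x_i,\sigma_i)+A_i^\top\lambda_i\big),\\
\lambda_i^+&=\textstyle\sum_jw_{ij}\lambda_j+\alpha r_i,\\
\sigma_i^+&=\textstyle\sum_jw_{ij}\sigma_j+\phi_i(x_i^+)-\phi_i(x_i),\\
r_i^+&=\textstyle\sum_jw_{ij}r_j+A_i(x_i^+-x_i).
\end{aligned}$$

*Output:* $(x_i,\lambda_i,\sigma_i)$.

---

Let $T_1$ be the least integer with $4N^{3/2}\theta^{T_1}<1$. Bars denote averages over the agents.

**Lemma 1.** If $\|\omega^0-\omega^\star\|_\infty\le\Delta$, then the vectors $v_i-\kappa_i$ have average $\bar u$ and satisfy $\|v_i-\kappa_i\|_\infty\le2\Lambda$. □

*Proof.* The average $\bar u$ vanishes if $\omega^0=\omega^\star$. By Assumption 1,
$$\|\bar u\|_\infty\le(1+\ell\sqrt{\bar n})\Delta=\Lambda/(4N).$$
By construction, $\kappa:=\bar v-\bar u$ belongs to $\frac\Lambda N\mathbb Z^{q+m}$.

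The entries of each $v_i$ lie in $[0,\Lambda)$. After $T_1$ rounds, every agent therefore knows each entry of $\bar v$ up to $\theta^{T_1}\sqrt N\Lambda<\Lambda/(4N)$. Its estimate is strictly within $\Lambda/(2N)$ of $\kappa$, so $\kappa_i=\kappa$. Both claims follow from $v_i-\kappa=v_i-\bar v+\bar u$. ∎

Step 4 is [1, Alg. 2] with a rescaled multiplier. The next proof follows the argument of [1] and makes its constants independent of $N$.

**Theorem 1 (Warm start).** There are a step size $\alpha>0$ and an integer $T_2$, with $T:=T_1+T_2\le C\log N$, such that the following holds. If $\|\omega^0-\omega^\star\|_\infty\le\Delta$, then the output $\omega$ of Algorithm 1 satisfies $\|\omega-\omega^\star\|_\infty\le\Delta/(4N)$. □

*Proof.* By Lemma 1 and double stochasticity, throughout Step 4,
$$\bar\sigma=\sigma(x),\qquad\bar r=\tfrac1N\textstyle\sum_i(A_ix_i-b_i).$$
Put $\hat A=A/\sqrt N$, $\hat b=\sum_ib_i/\sqrt N$, $\zeta=\sqrt N\bar\lambda$ and $\xi=\mathrm{col}(x,\zeta)$. Then $\|\hat A\|\le\ell$, $\hat A\hat A^\top\succeq\mu I$, and $F$ is Lipschitz with constant $\ell_F=\ell+\ell^2$. Define
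$$\mathcal A(\xi)=\begin{bmatrix}F(x)+\hat A^\top\zeta\\ \hat b-\hat Ax\end{bmatrix},\qquad P=\begin{bmatrix}I&\varepsilon\hat A^\top\\ \varepsilon\hat A&I\end{bmatrix}.$$
The zero of $\mathcal A$ is $\xi^\star=\mathrm{col}(x^\star,\sqrt N\lambda^\star)$. Expanding as in [1, Lem. 1] gives
$$\mathcal A(\xi)^\top P(\xi-\xi^\star)\ge(\mu-\varepsilon\ell^2)\|x-x^\star\|^2-\varepsilon\ell\ell_F\|x-x^\star\|\|\zeta-\zeta^\star\|+\varepsilon\mu\|\zeta-\zeta^\star\|^2.$$
Fix $\varepsilon=\varepsilon(\mu,\ell)>0$ so small that this quadratic form is positive definite and $\frac12I\preceq P\preceq2I$. Write $\rho=\|\xi-\xi^\star\|_P$. Since $\mathcal A$ is Lipschitz, $\|\xi-\alpha\mathcal A(\xi)-\xi^\star\|_P\le(1-c\alpha)\rho$ for small $\alpha$.

Let $\chi$ stack the deviations of $\sigma_i,r_i,\lambda_i$ from their averages. Then $\xi^+$ differs from $\xi-\alpha\mathcal A(\xi)$ by at most $2\alpha\ell\|\chi\|$, and $\|x^+-x\|\le C\alpha(\rho+\|\chi\|)$. Hence
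$$\rho^+\le(1-c\alpha)\rho+C\alpha\|\chi\|,\qquad\|\chi^+\|\le(\theta+C\alpha)\|\chi\|+C\alpha\rho.$$
With these values of $c$ and $C$, let $\beta=c/(2C)$ and $\mathcal V=\rho+\beta\|\chi\|$. For a small $\alpha$ independent of $N$,
$$\mathcal V^+\le(1-\tfrac{c\alpha}2)\rho+(\theta+C\alpha+C\alpha/\beta)\beta\|\chi\|\le(1-\tfrac{c\alpha}2)\mathcal V.$$
By Lemma 1, initially $\mathcal V=O(N^{3/2}\Delta)$. The output error is at most a constant times the final value of $\mathcal V$. Thus $T_2=O(\log N)$ suffices. ∎

## IV. Equilibrium tracking in time-varying games

The agents now know only that $\delta\in[\delta_-,\delta_+]$, where $0\le\delta_-\le\delta_+$ and $\delta_+>0$. We call *gain* a continuous, strictly increasing, concave function $\gamma$ on $[0,\delta_+]$ with $\gamma(0)=0$. In particular, $\gamma(\delta)/\delta$ is nonincreasing. Suppose that
$$\gamma(\delta)\ge\max\{1,T/K\}\,\delta\ \text{ on }[0,\delta_+],\qquad I_\gamma:=\int_{\delta_-}^{\delta_+}\frac{d\delta}{\gamma(\delta)}<\infty.\tag{3}$$

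The right tolerance for Algorithm 1 depends on $\delta$, so we run it at several scales, each with its own frequency. Define
$$\Delta_l=N^{-l}\gamma(\delta_+),\qquad\delta_l=\gamma^{-1}(\Delta_l),\qquad g_l=\Delta_{l-1}/\delta_{l-1}.$$
The *levels* are the integers $l\ge1$ with $\delta_{l-1}\ge\delta_-$. Let $Q_l\ge1$ be the largest power of two not exceeding $Kg_l/T$. We group the rounds into *frames* of length $T$, and the channels into *lanes* of width $2m+q$. One lane can execute Algorithm 1 in one frame.

**Lemma 2.** Using at most $2+2TI_\gamma/(K\log N)$ lanes, each level $l$ can be scheduled once every $Q_l$ frames, with level 1 starting in the first frame. □

*Proof.* Let $l\ge2$ be a level. On $[\delta_{l-1},\delta_{l-2}]$ we have $\gamma(\delta)\le g_l\delta$. At the right endpoint, this gives $\delta_{l-2}\ge N\delta_{l-1}$. The interval therefore contributes at least $(\log N)/g_l$ to $I_\gamma$. Since $1/Q_l\le2T/(Kg_l)$,
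$$\sum_l\frac1{Q_l}\le1+\frac{2TI_\gamma}{K\log N}.$$
Take $\lceil\sum_l1/Q_l\rceil$ lanes. In increasing order of $l$, assign to level $l$ a lane and a residue class of frames modulo $Q_l$. The periods are nondecreasing powers of two, so the earlier levels occupy exactly $\sum_{l'<l}Q_l/Q_{l'}$ such pairs. This is less than the total number of pairs, so one is free. ∎

---

**Algorithm 2** Multiscale GNE tracking

*Initialization:* set $y_l=0$ for all levels. Let $R_0=\max\{R,4\Delta_0\}$ and $R_{j+1}=\max\{R_j/N,4\Delta_0\}$. Each agent holds its own block of every vector.

*Fusion:* at all times, $\hat y_1=y_1$. For $l\ge2$, $\hat y_l$ is obtained by clipping $y_l$ entrywise to the box with center $\hat y_{l-1}$ and radius $4\Delta_{l-1}$.

*Iteration:* at the start of a frame assigned to level $l$, each agent stores a copy of its current local data. On the stored game, the agents run

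- $\mathrm{Refine}(y_1,R_j)$, if this is run $j=0,1,\dots$ of level 1;
- $\mathrm{Refine}(\hat y_{l-1},4\Delta_{l-1})$, if $l\ge2$.

At the end of the frame, the result replaces $y_l$.

*Output:* $x^t$ is the decision part of $\hat y_l$, for the largest level $l\le t+1$.

---

**Theorem 2 (Tracking with a prescribed gain).** Under (3), Algorithm 2 is a gossip algorithm with
$$p\le(2m+q)\big(2+CI_\gamma/K\big)$$
channels, and $\mathcal E(\delta)\le12\gamma(\delta)$ for all $\delta\in[\delta_-,\delta_+]$. □

*Proof.* The bound on $p$ follows from Lemma 2 and $T\le C\log N$.

Let $\delta>0$, and let $l^*$ be the level with $\delta_{l^*}<\delta\le\delta_{l^*-1}$. Thus $\Delta_{l^*}<\gamma(\delta)\le\Delta_{l^*-1}$. All errors below are measured in $\|\cdot\|_\infty$.

Once level $l$ has completed a run, its latest result refers to a game stored at most $(Q_l+1)T$ rounds earlier. This is at most $2g_l+1\le3g_l$ slots. For $l\le l^*$, the solution has meanwhile moved by at most
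$$3g_l\delta\le3\gamma(\delta).\tag{4}$$
We claim that, for every $l\le l^*$ and after a time independent of the games and networks,
$$\|\hat y_l-\omega_t^\star\|_\infty\le\Delta_l+3\gamma(\delta).\tag{5}$$

The first guess of level 1 has error at most $R_0$. Suppose that guess $j$ has error at most $R_j$. By Theorem 1 and (4), the next guess has error at most $R_j/(4N)+3\Delta_0\le R_{j+1}$. Hence Theorem 1 applies to every run of level 1. Eventually $R_j=4\Delta_0$, which proves (5) for $l=1$.

Suppose that (5) holds for $l-1$, where $2\le l\le l^*$. Then $\hat y_{l-1}$ has error at most $4\Delta_{l-1}$, so Theorem 1 applies to all later runs of level $l$. Together with (4), it bounds the error of $y_l$ by $\Delta_l+3\gamma(\delta)$. The clipping box contains $\omega_t^\star$, so clipping does not increase this error. The claim follows.

By (5), $\hat y_{l^*}$ eventually has error at most $4\gamma(\delta)$. The finer levels may return arbitrary values, but after clipping they move the output by at most
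$$\sum_{l>l^*}4\Delta_{l-1}\le8\Delta_{l^*}\le8\gamma(\delta).$$
This proves the theorem for $\delta>0$. If $\delta_-=0$, the case $\delta=0$ follows by monotonicity of $\mathcal E$. ∎

**Remark 2.** If $\delta$ is known, there is only one level. The error is then $O(\delta(1+K^{-1}\log N))$, with the same $2m+q$ channels as in [1].

The term $K^{-1}\log N$ is the delay of the network, and no message size removes it. Let $W$ be constant with at most $D$ nonzero entries per row. Powers of a lazy expander walk satisfy Assumption 3 with $D$ depending only on $\theta$. If $D^{K\tau}\le N/2$, at least half of the agents cannot influence agent 1 within $\tau$ slots. In (2), their demands can move the solution by $\delta\tau$ unnoticed, so $\mathcal E(\delta)\ge\delta\tau/2$. □

## V. A fundamental limit in partial-decision information

We now show that the integral in Theorem 2 is unavoidable. Messages are real numbers, so we cannot simply count their bits. Instead, we choose the weights so that each round depends on the population of agents through only $p$ integers. We then make almost all of the entropy of these integers irrelevant to the equilibrium.

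Until the end of the proof of Theorem 3, the game is (2), all constants are absolute, and $N$ is sufficiently large in terms of $\theta$. Let $s$ be the largest even integer with $2s^3\le N$, and let $M=s^2$.

We split the agents into $M$ classes. A *population* is a vector $\nu\in\mathbb Z^M$ of class sizes, with $\sum_a\nu_a=N$ and $N/(2M)\le\nu_a\le2N/M$. A *mixer* is a matrix $\Xi\in\mathbb R^{M\times M}$ such that:

- $\Xi\mathbf 1=0$;
- all entries are at least $-\theta/(8M)$;
- the absolute values in each row and each column sum to at most $\theta/8$.

The last property implies $\|\Xi\|\le\theta/8$.

**Lemma 3.** For every population $\nu$ and mixer $\Xi$, there is a matrix $W$ with positive entries that satisfies Assumption 3 and has the following property. If all agents of class $a$ emit row $a$ of $h\in\mathbb R^{M\times p}$, then they all observe row $a$ of
$$\Xi h+\tfrac1N\mathbf 1\,\nu^\top(I-\Xi)h.\tag{6}$$
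□

*Proof.* Let $G\in\{0,1\}^{N\times M}$ be the class membership matrix, so that $G^\top G=\mathrm{diag}(\nu)$. Set
$$W=\Pi+(I-\Pi)\,G\,\Xi\,\mathrm{diag}(\nu)^{-1}G^\top .$$
Its rows and columns sum to one, and computing $WGh$ gives (6). The matrix $G\,\mathrm{diag}(\nu)^{-1/2}$ has orthonormal columns, so
$$\|W-\Pi\|\le\|\mathrm{diag}(\nu)^{1/2}\,\Xi\,\mathrm{diag}(\nu)^{-1/2}\|\le2\|\Xi\|\le\theta.$$
For $i$ in class $a$ and $j$ in class $a'$,
$$w_{ij}=\frac1N+\frac{\Xi_{aa'}-(\nu^\top\Xi)_{a'}/N}{\nu_{a'}}\ge\frac1N-\frac{2M}N\cdot\frac{3\theta}{8M}>0.\qquad∎$$

By (6), the populations $\nu$ and $\nu+d$ produce the same observations whenever $d^\top(I-\Xi)h=0$. The next lemma turns this into a system of integer equations that a typical $d$ rarely satisfies.

Partition $\{1,\dots,M\}$ into consecutive quadruples, and write $a\sim a'$ if $a,a'$ lie in the same quadruple. For $d\in\mathbb Z^M$, let
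$$\psi_a=\Big(1+\sum_{a'\sim a}d_{a'}^2\Big)^{-1/2}.$$
We call $d$ *spread* if $\|d\|_\infty<s$, no value occurs in more than $10s$ entries of $d$, and $\sum_a\psi_a\le20s$.

We use Ball's theorem [19]: a section of the unit cube by an affine subspace of codimension $p$ has volume at most $2^{p/2}$. Consequently, if $U$ is uniform on a unit cube and $\Gamma$ has $p$ linearly independent rows, the density of $\Gamma U$ is at most
$$2^{p/2}\det(\Gamma\Gamma^\top)^{-1/2}.\tag{7}$$

**Lemma 4.** Let $p\le s$ and $\eta=\theta/(800s^5)$. Let $V\in\mathbb R^{M\times p}$ satisfy $V^\top V=I$ and $V^\top\mathbf 1=0$. There is a random matrix $Y\in\mathbb Z^{M\times p}$, with finitely many values, such that:

1. each value satisfies $\eta Y=(I-\Xi)V$ for some mixer $\Xi$;
2. for every spread $d$, $\ \mathbb P(d^\top Y=0)\le(C_1s^{-6})^p$, where $C_1\ge1$ is absolute. □

*Proof.* Let $\theta_0=\theta/100$, and let $\pi$ be a uniformly random permutation of $\{1,\dots,M\}$. Given $\pi$, draw a matrix $\Xi^0$ with independent entries, where $\Xi^0_{aa'}$ is uniform on

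- $[0,\theta_0(1+1/M)]$, if $a\sim\pi(a')$;
- $[0,\theta_0/M]$, otherwise.

Its row and column sums are at most $5\theta_0$.

Independently, draw a matrix $Y'$ whose $p$ columns have the form $e_{a_0}+2s\,e_{a_1}+4s^2e_{a_2}$, with all $3p$ indices independent and uniform. Set
$$Y=\lfloor(I-\Xi^0)V/\eta\rfloor+Y'.$$

*Property 1.* The entries of $E=(I-\Xi^0)V-\eta Y$ are at most $8s^2\eta$ in absolute value. Those of $EV^\top$ are therefore at most $8s^3\eta=\theta_0/M$. Define
$$\Xi=\Xi^0(I-\tfrac1M\mathbf 1\mathbf 1^\top)+EV^\top .$$
Then $\Xi\mathbf 1=0$ and $(I-\Xi)V=\eta Y$. The entries of $\Xi-\Xi^0$ are at most $6\theta_0/M$ in absolute value. Since $11\theta_0\le\theta/8$, the matrix $\Xi$ is a mixer.

*Property 2.* We have $\|d\|_1\le s^3$ and $\|d^\top Y'\|_\infty\le7s^3$. Thus $d^\top Y=0$ requires
$$\|d^\top(I-\Xi^0)V\|_\infty\le8s^3\eta.\tag{8}$$
Given $\Xi^0$, it also prescribes each entry $d_{a_0}+2s\,d_{a_1}+4s^2d_{a_2}$ of $d^\top Y'$. As $\|d\|_\infty<s$, such an entry determines its three digits. Each digit takes a prescribed value with probability at most $10/s$. Hence
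$$\mathbb P(d^\top Y=0)\le(10/s)^{3p}\,\mathbb P\big(\text{(8) holds}\big).\tag{9}$$

At most $10s(s/40+1)\le M/2$ entries of $d$ have absolute value at most $s/80$. Therefore $\|d\|^2\ge cM^2$.

Given $\pi$, write $(d^\top\Xi^0V)^\top=\Gamma U$, with $U$ uniform on a unit cube. Then $\Gamma\Gamma^\top=V^\top\mathrm{diag}(t_1,\dots,t_M)V$, where
$$t_a\ge\theta_0^2\Big(\frac{\|d\|^2}{M^2}+\sum_{a'\sim\pi(a)}d_{a'}^2\Big)\ge c\,\theta^2\psi_{\pi(a)}^{-2}.$$
For a set $\mathcal S$ of $p$ row indices, let $V_{\mathcal S}$ be the corresponding submatrix. The Cauchy–Binet formula gives
$$\det(\Gamma\Gamma^\top)=\sum_{\mathcal S}\det(V_{\mathcal S})^2\prod_{a\in\mathcal S}t_a,\qquad\sum_{\mathcal S}\det(V_{\mathcal S})^2=1.$$
By Jensen's inequality,
$$\det(\Gamma\Gamma^\top)^{-1/2}\le(C/\theta)^p\sum_{\mathcal S}\det(V_{\mathcal S})^2\prod_{a\in\mathcal S}\psi_{\pi(a)}.$$
The expectation of each product is the $p$-th elementary symmetric mean of $\psi_1,\dots,\psi_M$. By Maclaurin's inequality it is at most $(\frac1M\sum_a\psi_a)^p\le(20/s)^p$.

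By (7), event (8) thus has probability at most $(16s^3\eta)^p(C/(\theta s))^p$. Substituting into (9) gives the bound $(C\eta/(\theta s))^p$, as required. ∎

The next lemma says that in $L$ slots the network can distinguish only $O(pKL\log(2/\theta))$ binary changes of the population. For $z\in\mathbb Z^{M/2}$, put
$$f(z)=\sum_az_a(e_{2a-1}-e_{2a}).$$

**Lemma 5 (Capacity of gossip).** There is an absolute constant $C_2\ge1$ with the following property. Let $L\ge1$ be an integer with $pKL\le s/(12\log s)$, and let $B=\lceil C_2\,pKL\log(2/\theta)\rceil$. Fix a gossip algorithm, a slot $t_0$, and a population $\nu$ with $|\nu_a-N/M|<1$ for all $a$. Assign to each class a demand sequence that vanishes up to slot $t_0$.

Then $B\le s$, and there is $y\in\mathbb Z^{M/2}$ with
$$\|y\|_\infty<s,\qquad(y_1,\dots,y_B)\in\{-1,0,1\}^B\setminus\{0\},$$
such that, on suitable networks satisfying Assumption 3, every class makes the same observations up to slot $t_0+L$ under the populations $\nu$ and $\nu+f(y)$. □

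*Proof.* The bound $B\le s$ holds because $N$ is large in terms of $\theta$.

*A random execution.* We first construct an execution for $\nu$. Up to slot $t_0$, use $W=\Pi$. In each of the next $KL$ rounds, let $h$ collect the messages of the classes, and write
$$h=\tfrac1M\mathbf 1\mathbf 1^\top h+V\Theta,$$
with $V$ as in Lemma 4 and $\Theta\in\mathbb R^{p\times p}$. Draw $Y$ with fresh randomness, choose an associated mixer $\Xi$, and apply Lemma 3. Agents of the same class keep identical histories.

This defines matrices $Y_1,\dots,Y_{KL}$ on a finite probability tree, so no measurability of the algorithm is needed. Applying Lemma 4 conditionally in each round, every spread $d$ satisfies
$$\mathbb P(d^\top Y_k=0\text{ for all }k)\le\varrho:=(C_1s^{-6})^{pKL}.\tag{10}$$
The bound on $pKL$ gives $\varrho\ge e^{-s/2}$.

*A random change of population.* Independently of the execution, draw $z$ with independent entries. They are uniform on $\{0,1\}$ for $a\le B$, and uniform on $\{0,\dots,s-1\}$ for $a>B$. Let $S=(z_1,\dots,z_B)$. Obtain $z'$ by keeping $S$ and resampling the other entries, and let $d=f(z-z')$.

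We show that $d$ is spread with high probability. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX\le2s$, then $\mathbb Ee^X\le e^{4s}$, so $\mathbb P(X\ge5s)\le e^{-s}$. We apply this bound to two kinds of sums.

- For each $v\in\{0,\dots,s-1\}$, count the indices $a$ with $|z_a-z_a'|=v$. The mean is at most $B+(M/2)(2/s)\le2s$.
- Sum $\psi_a$ over one representative of each quadruple. At most $s/2$ quadruples involve $S$, and each contributes at most 1. Each of the others has mean at most $s^{-2}\big(1+\sum_{r=1}^{s-1}8r/(\sqrt2\,r)\big)\le6/s$. The total mean is at most $2s$.

Hence $d$ is spread except with probability $(s+1)e^{-s}\le\varrho$.

*Entropy.* Let $Z(z)=(f(z)^\top Y_k)_{k\le KL}$. By (10) and averaging, we can fix a realization of the execution for which $\mathbb P(Z(z)=Z(z'))\le2\varrho$. Jensen's inequality then gives
$$H(Z\mid S)\ge-\log\mathbb P(Z(z)=Z(z'))\ge pKL\log(s^6/C_1)-\log2.$$
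By property 1 of Lemma 4, every column of $Y_k$ has norm at most $2/\eta$. Each of the $pKL$ entries of $Z$ therefore has variance at most $s^2/\eta^2$. An integer-valued variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ [20, Ch. 8]. Thus
$$H(Z)\le pKL\log(Cs^6/\theta).$$
The powers of $s$ cancel in the difference. For a large enough $C_2$,
$$H(Z)-H(Z\mid S)\le pKL\log(CC_1/\theta)+\log2<B\log2=H(S).$$
The left side is the mutual information of $S$ and $Z$, so $S$ is not a function of $Z$. There are therefore two outcomes with the same $Z$ and different $S$. Their difference $y$ has the stated form, and $f(y)^\top Y_k=0$ for all $k$.

*The second execution.* Since $N/M\ge2s$ and $f(y)^\top\mathbf 1=0$, the vector $\nu+f(y)$ is a population. For it, use $W=\Pi$ up to slot $t_0$, and then apply Lemma 3 with the same mixers as before. If the class histories agree before round $k$, the messages $h$ agree, and
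$$f(y)^\top(I-\Xi)h=\eta\,f(y)^\top Y_k\Theta=0.$$
By (6), the observations agree too. Induction completes the proof. ∎

**Theorem 3 (Integral constraint).** There is an absolute constant $C_0$ with the following property. Let $N\ge N_0(\theta)$, $0<\delta_-\le\delta_+$ and $\log(\delta_+/\delta_-)\le N^{1/4}$. Then every gossip algorithm with $p$ channels satisfies
$$\int_{\delta_-}^{\delta_+}\frac{d\delta}{\delta+\mathcal E(\delta)}\le C_0\,pK\log\frac2\theta .\tag{11}$$
This holds even if $\mathcal E$ is defined only over the games (2) and matrices $W$ with positive entries. □

*Proof.* The integral is at most $N^{1/4}$, so we may assume $pK\le N^{1/4}$. Set
$$L=\Big\lfloor\frac{s}{12pK\log s}\Big\rfloor,\qquad\bar\jmath=\lceil\log_4(\delta_+/\delta_-)\rceil,\qquad D_j=4^{-j}\delta_+ .$$
For large $N$, we have $L\ge1$ and $pKL\ge s/(24\log s)\ge\bar\jmath$. Let $B$ be as in Lemma 5.

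For $1\le j\le\bar\jmath$, define $\tau_j=\lfloor12\mathcal E(D_j)/D_j\rfloor+1$. Indices with $\mathcal E(D_j)=\infty$ contribute nothing below and are omitted. By the definition of $\mathcal E$, there is a slot $t_0$ such that, for all $j$ and all $t\ge t_0$,
$$\text{drift at most }D_j\quad\Longrightarrow\quad\|x^t-x_t^\star\|_\infty<\tau_jD_j/12.\tag{12}$$
We claim that
$$\sum_j\lfloor L/\tau_j\rfloor<B.\tag{13}$$

Suppose not. For each $j$, the slots $t_0+1,\dots,t_0+L$ contain $\lfloor L/\tau_j\rfloor$ disjoint intervals of length $\tau_j$. Select $B$ intervals from these families, and call them $\mathcal T_a$, with scales $j_a$, for $a\le B$. Define the ramps
$$u_a(t)=\tfrac12D_{j_a}\,\big|\{t'\in\mathcal T_a:t'\le t\}\big|.$$
Give class $2a-1$ the demand $Nu_a(t)/2$, and class $2a$ its negative. All other classes have zero demand.

Choose $\nu$ as in Lemma 5 with its first $2B$ entries equal. This is possible because one of the values $\lfloor N/M\rfloor$, $\lceil N/M\rceil$ occurs at least $M/2\ge2B$ times. Under $\nu$, the equilibrium is identically zero. Let $y$ be given by Lemma 5. Under $\nu+f(y)$, every agent's equilibrium decision is
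$$X(t)=\sum_{a\le B}y_au_a(t).$$

Among the indices $a\le B$ with $y_a\neq0$, take one for which $j=j_a$ is smallest. In each slot, at most one ramp of each scale is increasing. Hence the drift of $X$ is at most $\sum_{j'\ge j}D_{j'}/2\le D_j$, and (12) applies to both executions.

During $\mathcal T_a$, the increments of $X$ have constant sign and magnitude at least $D_j/2-D_j/6=D_j/3$. So $|X(t)|\ge\tau_jD_j/6$ either in the slot preceding $\mathcal T_a$ or in its last slot. Any given class produces the same output in both executions. By (12), that output is strictly within $\tau_jD_j/12$ of both $0$ and $X(t)$, a contradiction. This proves (13).

It follows that
$$\sum_j\frac1{\tau_j}\le\frac{B+\bar\jmath}L\le C\,pK\log\frac2\theta.$$
Finally, split the integral at the points $D_j$. Since $\mathcal E$ is nondecreasing,
$$\int_{\delta_-}^{\delta_+}\frac{d\delta}{\delta+\mathcal E(\delta)}\le\sum_j\frac{3D_j}{D_j+\mathcal E(D_j)}\le36\sum_j\frac1{\tau_j}.\qquad∎$$

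**Corollary 1 (Communication cost of tracking).** Let $N,\delta_-,\delta_+$ be as in Theorem 3. Let $\gamma$ be a gain with $\gamma(\delta)\ge(1+K^{-1}\log N)\delta$, and put
$$p^\star=1+\frac1K\int_{\delta_-}^{\delta_+}\frac{d\delta}{\gamma(\delta)}.$$
For a constant $C$ that depends only on $\mu,\ell,\theta,\bar n$:

1. some gossip algorithm with at most $Cp^\star$ channels has $\mathcal E\le C\gamma$ on $[\delta_-,\delta_+]$;
2. for any $a>0$, every gossip algorithm with $\mathcal E\le a\gamma$ on $[\delta_-,\delta_+]$ has at least $p^\star/(C(1+a))$ channels. □

*Proof.* For the first claim, apply Theorem 2 to the gain $\max\{1,T/\log N\}\,\gamma$. For the second, use $\delta+\mathcal E(\delta)\le(1+a)\gamma(\delta)$ in (11), together with $p\ge1$. ∎

## VI. Examples

Let $K=1$, and let the drift be an unknown number in $[\epsilon,1]$, with $\epsilon\ge\exp(-N^{1/4})$. Corollary 1 gives the following costs, up to constants.

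| Tracking error | Channels | Channels at $\epsilon=\exp(-N^{1/4})$ |
|---|---|---|
| $g\delta$, with $g\ge\log(eN)$ | $1+\log(1/\epsilon)/g$ | $1+N^{1/4}/g$ |
| $\delta\log(eN/\delta)$ | $1+\log\big(1+\frac{\log(1/\epsilon)}{\log(eN)}\big)$ | $\log N$ |
| $\delta\log^2(e^2N/\delta)$ | $1$ | $1$ |

The first row separates the two information structures. With a coordinator, the game (2) is tracked with error $O(\delta)$ for all $\delta$, using one scalar per message. For a gossip algorithm, a bound $\mathcal E(\delta)\le g\delta$ for all $\delta$ forces $(1+g)p\ge cN^{1/4}$. Either the gain or the message size must grow polynomially with the number of agents.

In the last row the integral converges at zero, so Theorem 2 applies with $\delta_-=0$. One algorithm with bounded messages attains this error for every $\delta\in[0,1]$. In particular, it converges to a constant equilibrium even if the local costs, demands and constraint matrices never settle.

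## VII. Conclusion

When only the equilibrium is known to move slowly, the communication cost of tracking it is the integral of the reciprocal of the desired error. Modular re-initialization attains this cost in strongly monotone aggregative games, and no gossip algorithm improves on it by more than a constant factor.

The algorithm relies on exact knowledge of $N$, a common clock and exact arithmetic. The lower bound covers deterministic algorithms in which the agents run the same program and observe only weighted sums. We leave open whether randomization or unique identifiers reduce the cost, and whether the exponent $1/4$ in Theorem 3 can be raised to $1$.
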